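# THE EXACT ORDER OF THE DIRECTIONAL LIPSCHITZ CONSTANT FOR THE OPTIMAL SOLUTIONS OF A NONLINEAR PROGRAM

Claude

*Autonomous unpublished manuscript*

Gauvin and Janin proved that local optimal solutions move at most linearly along a ray of perturbations, provided that multipliers exist and that a directional regularity condition and a weak second-order condition hold. We determine how large the Lipschitz constant can be under these assumptions. Suppose that there are $n$ variables, that the direction and the first and second derivatives at the optimum are integers bounded by $h$, and that the optimal multipliers for the direction form a set of dimension $d$. For each fixed $d$ and all large $n$, the logarithm of the worst constant is of exact order $n^{d+2}\log(nh)$. The same holds for the second-order term of the optimal value function.

Key words: Parametric programming, Lipschitz constant, nonunique multipliers, pencils of quadratic forms, optimal value function.

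## 1. INTRODUCTION

Let $I,J$ be finite sets, let the functions $f_i$ be of class $C^2$, and let $u\in R^{I\cup J}$ be fixed. We study, for $t\ge0$, the program

$$P(tu):\qquad \min f_0(x),\ x\in R^n,\quad\text{s.t.}\quad f_i(x)\le tu_i,\ i\in I;\qquad f_i(x)=tu_i,\ i\in J.$$

Theorem 1 in Gauvin-Janin [8], which refines [7], gives conditions under which the local optimal solutions $x(tu)$ near an optimum $x^*$ of $P(0)$ satisfy

$$K=\limsup_{t\downarrow0}\ \max_{x(tu)}|x(tu)-x^*|/t<+\infty .$$

Its second-order condition asks for positive curvature at some optimal multiplier, rather than at all of them. The proof is by contradiction and gives no value for $K$. We ask how far this conclusion can be made quantitative.

Some normalization is necessary. We say that the program has *height* $h$, where $h\ge1$ is an integer, if the $u_i$ and all first and second partial derivatives at $x^*$ of the objective and the constraints are integers of absolute value at most $h$. Let $d$ be the dimension of the set of multipliers which are optimal for the direction $u$. Our result is that, for each fixed $d$, all large $n$ and all $h$, the supremum of $K$ under the assumptions of [8] satisfies

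$$(nh)^{c\,n^{d+2}}\le\sup K\le(nh)^{C\,n^{d+2}},\tag{1}$$

where $c,C>0$ depend only on $d$. The number of constraints plays no role. If, in addition, the program is convex or the second-order condition holds for every optimal multiplier, then $K\le(nh)^{Cn^2}$ whatever $d$ is. Thus (1) measures the cost of the weak condition: each dimension of optimal multipliers multiplies the exponent by $n$.

The qualitative theory was developed further by Shapiro [15] and Auslander-Cominetti [3]; see Bonnans-Shapiro [5]. These works identify the limits of $(x(tu)-x^*)/t$ as solutions of an auxiliary program. The quantitative results known to us concern more regular situations. For linear programs, Cook et al. [6] give a constant of size $(nh)^{O(n)}$. Subotić-Hauswirth-Dörfler [16] give bounds under linear independence and the strong second-order condition.

On the algebraic side, Barvinok [4], Grigoriev-Pasechnik [9] and Porkolab-Khachiyan [14] treat systems with few quadratic equations or few matrices. The last two papers give bit-size bounds of the type $n^{O(d)}$. Related degree and height bounds are in Nie-Ranestad [12] and Jeronimo-Perrucci-Tsigaridas [10]. Our upper bound uses the idea of [4], [9] of solving for the variables in terms of the multipliers, in a form that gives the precise exponent.

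The main point is the matching example. Khachiyan's repeated squaring (see Pataki-Touzov [13]) doubles the number of digits with each new variable of a linear matrix inequality. Our construction multiplies that number by a quantity proportional to $n$. A gap with exponent $n^2$ between eigenvalues of integer matrices was constructed by Abrams et al. [1]. We know of no earlier result giving the order in (1).

## 2. ASSUMPTIONS AND PRELIMINARIES

We take $n\ge2$, and $|\cdot|$ is the Euclidean norm. Unless otherwise stated, $c$ and $C$ are positive constants depending only on $d$, which may change from line to line.

Let $L(x,\lambda)=f_0(x)+\sum\lambda_if_i(x)$, and let $I(x^*)$ be the set of active inequalities. As in [8], $\Omega_1(x^*)$ is the set of Kuhn-Tucker multipliers and $\Omega_0(x^*)$ is its recession cone. The first two assumptions are the following.

$H_1$: $\Omega_1(x^*)\neq\emptyset$.

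$H_2$: $\lambda^Tu>0$ for every nonzero $\lambda\in\Omega_0(x^*)$.

Both hold under the Mangasarian-Fromovitz condition. They imply that the set $\Lambda$ of optimal solutions of

$$v=\max\{-\lambda^Tu\mid\lambda\in\Omega_1(x^*)\}$$

is a nonempty polytope. We put

$$d=\dim\Lambda,\qquad\psi(y)=\max_{\lambda\in\Lambda}y^T\nabla^2L(x^*,\lambda)y .$$

Let $Y$ be the set of optimal solutions of the dual linear program

$$\min\{\nabla f_0(x^*)z\mid\nabla f_i(x^*)z\le u_i,\ i\in I(x^*);\ \ \nabla f_i(x^*)z=u_i,\ i\in J\}.$$

The recession cone of $Y$ is the critical cone

$$D=\{y\mid\nabla f_i(x^*)y\le0,\ i\in I(x^*)\cup\{0\};\ \ \nabla f_i(x^*)y=0,\ i\in J\}.$$

Let $I^*$ be the set of $i\in I$ such that $\lambda_i>0$ for some $\lambda\in\Lambda$. The subspace used in the proof of Theorem 1 in [8] is

$$E=\{y\mid\nabla f_i(x^*)y=0,\ i\in I^*\cup J\}.$$

It contains $D$. We consider the condition of [8] and its weaker version from [15].

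$H_3$: $\psi(y)>0$ for every nonzero $y\in E$.

$H_3'$: $\psi(y)>0$ for every nonzero $y\in D$.

Our upper bounds need only $H_3'$, and our example satisfies $H_3$.

Under $H_1,H_2,H_3'$, the point $x^*$ is the unique optimum of $P(0)$ in a small closed ball around it. We write $x(tu)$ for any optimal solution of $P(tu)$ restricted to this ball, and $p(tu|x^*)$ for the optimal value. We use the following known result ([3], [15]; see [5, Section 5.2]).

**Theorem A**

*Assume $H_1,H_2,H_3'$. Then $x(tu)$ exists for small $t$, the quotients $(x(tu)-x^*)/t$ remain bounded as $t\downarrow0$, and each of their cluster points minimizes $\psi$ on $Y$. Moreover,*

$$p(tu|x^*)=f_0(x^*)+vt+\tfrac12p''t^2+o(t^2),\qquad p''=\min_{z\in Y}\psi(z).\tag{2}$$

We also use Siegel's lemma in the following form. Consider a homogeneous linear system in $U$ unknowns, with at most $U/2$ equations and with integer coefficients bounded by $A\ge1$. It has a nonzero integer solution bounded by $UA$.

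**Lemma 1**

*Let $q_0,\dots,q_k$ be polynomials of degree at most two in $\nu\le n$ variables, with integer coefficients bounded by $G\ge1$. Let $B\subset R^\nu$ be compact. Suppose that*

$$a=\min\{q_0(x)\mid x\in B,\ q_1(x)=\dots=q_k(x)=0\}$$

*is finite and nonzero, and that all minimizers are interior to $B$. Then $|a|\ge(nG)^{-Cn^{k+1}}$, where $C$ depends only on $k$.*

Proof.

The case $\nu=0$ is trivial. For $\varepsilon>0$, $\delta\in R$, $g\in R^\nu$ and $e\in R^k$, define the continuous function

$$V(\varepsilon,\delta,g,e)=\min_{x\in B}\Big\{q_0(x)+\delta|x|^2+g^Tx+\frac1\varepsilon\sum_{j=1}^k(q_j(x)-e_j)^2\Big\}.$$

By compactness, $V(\varepsilon,0,0,0)\to a$ as $\varepsilon\downarrow0$, and the minimizers accumulate only at minimizers of the original problem. Hence, for each small $\varepsilon$, there is an open cube $W_\varepsilon$ centered at $0$ such that all minimizers are interior to $B$ when $(\delta,g,e)\in W_\varepsilon$.

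Write $\nabla q_j(x)=A_jx+b_j$. At such a minimizer, put $\eta_j=(q_j(x)-e_j)/\varepsilon$. Then

$$\Big(A_0+2\delta\,\mathrm{Id}+2\sum\eta_jA_j\Big)x=-\Big(g+b_0+2\sum\eta_jb_j\Big),\qquad e_j=q_j(x)-\varepsilon\eta_j,\tag{3}$$

and $V=q_0(x)+\delta|x|^2+g^Tx+\varepsilon|\eta|^2$.

The determinant $\Delta(\delta,\eta)$ of the matrix in (3) is a nonzero polynomial. For fixed $\varepsilon$, equations (3) define a polynomial map $(\delta,x,\eta)\mapsto(\delta,g,e)$ between spaces of equal dimension. It sends the null set $\{\Delta=0\}$ to a null set. So $\Delta\ne0$ for almost every $(\delta,g,e)\in W_\varepsilon$, and Cramer's rule gives

$$V=P_0/P_{k+1},\qquad e_j=P_j/P_{k+1}\quad(1\le j\le k),\qquad P_{k+1}=\Delta^2.\tag{4}$$

Here the $P_j$ are integer polynomials in $\eta$ and $\pi=(\varepsilon,\delta,g)$. Their degrees are at most $\ell=2n+3$. For each of them, the sum of the absolute values of the coefficients is at most $\Gamma=(nG)^{Cn}$.

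We look for a nonzero integer polynomial $F(\pi;T_0,\dots,T_{k+1})$ such that

$$F(\pi;P_0,\dots,P_{k+1})\equiv0.\tag{5}$$

We take it homogeneous of degree $s$ in $T$, and of degree less than $m$ in each coordinate of $\pi$, where

$$s=6(k+1)!\,(2\ell)^k,\qquad m=(\nu+2)\ell s .$$

The number of unknown coefficients is

$$U=m^{\nu+2}\binom{s+k+1}{k+1}\ge6m^{\nu+2}(2\ell s)^k .$$

Identity (5) imposes at most

$$(m+\ell s)^{\nu+2}(\ell s+1)^k\le3m^{\nu+2}(2\ell s)^k$$

linear equations, with integer coefficients bounded by $\Gamma^s$. By Siegel's lemma, $F$ exists with coefficients bounded by $U\Gamma^s\le(nG)^{Cn^{k+1}}$.

The polynomial $\Phi(\pi,e,T)=F(\pi;T,e,1)$ has the same coefficients as $F$. By (4) and (5), $\Phi(\pi,e,V)=0$ almost everywhere on $W_\varepsilon$, and hence everywhere on $W_\varepsilon$.

Divide $\Phi$ by the highest power of $\delta$ which divides it, and then put $\delta=0$. The result is a nonzero polynomial, and by continuity the relation with $V$ still holds. Do the same with each coordinate of $g$ and $e$. Finally do the same with $\varepsilon$, letting $\varepsilon\downarrow0$. We obtain a nonzero polynomial in $T$ which vanishes at $a$, and whose nonzero coefficients are among those of $F$. Cauchy's bound for the nonzero roots gives $|a|\ge1/(1+U\Gamma^s)$. □

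From now on we put $\rho=(nh)^n$. This number bounds every determinant of order at most $n$ with entries bounded by $h$.

**Lemma 2**

*Let $D\ne\{0\}$ be a cone in $R^n$ defined by finitely many homogeneous linear inequalities with integer coefficients bounded by $h$. Let $\mathcal A$ be a finite set of symmetric matrices whose affine hull has dimension at most $d$. Suppose that each of them is an integer matrix with entries bounded by $\rho^3$, divided by a positive integer at most $\rho^3$. If*

$$\alpha=\min_{y\in D,\,|y|=1}\ \max_{A\in\mathcal A}y^TAy$$

*is positive, then $\alpha\ge(nh)^{-Cn^{d+2}}$.*

Proof.

Put $\varphi(y)=\max_{A\in\mathcal A}y^TAy$. Rescale a minimizer so that it lies on a facet of the cube $[-1,1]^n$. Let $\Pi$ be the intersection of this facet with $D$. Then $a=\min_\Pi\varphi$ satisfies $0<a\le n\alpha$.

Describe $\Pi$ by the inequalities of $D$ and of the facet. Call a matrix $A$ active at $y$ if $y^TAy=\varphi(y)$. Among the minimizers of $\varphi$ on $\Pi$, choose $\hat y$ with the largest total number of active inequalities and active matrices. In what follows, "active" refers to $\hat y$.

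Let $X$ be the affine space on which the active inequalities hold as equalities. Let $A_0,\dots,A_k$, with $k\le d$, be active matrices which affinely span all the active matrices. Put

$$Z=\{y\in X\mid y^T(A_j-A_0)y=0,\ 1\le j\le k\}.$$

Let $O$ be the open subset of $X$ on which the inactive inequalities are strict and $y^TAy<y^TA_0y$ for each inactive $A$.

All active forms coincide on $Z$. So every $y\in Z\cap O$ lies in $\Pi$ and satisfies $y^TA_0y=\varphi(y)\ge a$. The set

$$S=\{y\in Z\cap\Pi\mid y^TA_0y=\varphi(y)=a\}$$

is compact and contains $\hat y$. It lies in $O$, by the choice of $\hat y$. Take a compact neighborhood $B$ of $S$ in $O$. The minimum of $y^TA_0y$ on $Z\cap B$ is $a$, and it is attained exactly on $S$.

By Cramer's rule, $X$ has a bijective parametrization $y=(b+Tx)/\Delta$, $x\in R^\nu$, where $\Delta$ and the entries of $b$ and $T$ are integers bounded by $\rho$. Let $\kappa$ be the product of $\Delta^2$ and the denominators of $A_0,\dots,A_k$. The polynomials

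$$q_0(x)=\kappa\,y^TA_0y,\qquad q_j(x)=\kappa\,y^T(A_j-A_0)y$$

have integer coefficients. These coefficients and $\kappa$ are bounded by $(nh)^{Cn}$. Lemma 1 gives $\kappa a\ge(nh)^{-Cn^{k+2}}$, and the conclusion follows from $\alpha\ge a/n$. □

## 3. UPPER BOUND FOR THE DIRECTIONAL LIPSCHITZ CONSTANT

The following is the quantitative form of Theorem 1 in [8].

**Theorem 1**

*Let the program have $n$ variables and height $h$, and let $H_1,H_2,H_3'$ hold at $x^*$.*

*(a) We have $K\le(nh)^{Cn^{d+2}}$, where $C$ depends only on $d=\dim\Lambda$.*

*(b) Suppose also that the program is convex, or that some vertex $\lambda$ of $\Lambda$ satisfies $y^T\nabla^2L(x^*,\lambda)y>0$ for all nonzero $y\in D$. Then $K\le(nh)^{Cn^2}$ with an absolute constant $C$.*

Proof.

A vertex $\lambda$ of $\Lambda$ is a vertex of $\Omega_1(x^*)$. So the gradients $\nabla f_i(x^*)$ with $\lambda_i\neq0$ are linearly independent, and there are at most $n$ of them. By Cramer's rule, there is a positive integer $\Delta_\lambda\le\rho$ such that $\Delta_\lambda\lambda$ has integer components bounded by $\rho$. Hence $\Delta_\lambda\nabla^2L(x^*,\lambda)$ is an integer matrix with entries bounded by $(n+1)h\rho\le\rho^2$. In particular, all the Hessians $\nabla^2L(x^*,\lambda)$, $\lambda\in\Lambda$, have norm at most $M=n\rho^2$.

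Each minimal face of $Y$ is defined by equations $\nabla f_i(x^*)z=u_i$, so it contains a point of norm at most $b=n\rho$. By the decomposition theorem for polyhedra, every $z\in Y$ can be written as $z=z_0+y$, with $z_0\in Y$, $|z_0|\le b$ and $y\in D$.

If $D=\{0\}$, Theorem A gives $K\le b$. Otherwise let $\alpha>0$ be the minimum of $\psi$ over the unit vectors of $D$. Let $z=z_0+y$ be a cluster point of $(x(tu)-x^*)/t$. By Theorem A,

$$\alpha|y|^2-2Mb|y|-Mb^2\le\psi(z)\le\psi(z_0)\le Mb^2 .$$

Thus either $|y|\le b$ or $\alpha|y|\le4Mb$, and consequently

$$K\le2b+4Mb/\alpha.\tag{6}$$

For (a), apply Lemma 2 to the Hessians at the vertices of $\Lambda$, and use (6).

For (b), suppose first that one vertex gives a form which is positive on $D\setminus\{0\}$. Apply Lemma 2 to that single matrix, with $d=0$. This bounds $\alpha$ from below by $(nh)^{-Cn^2}$.

Suppose next that the program is convex, so that the Hessians are positive semidefinite. Choose at most $n$ vertices whose Hessians have the same common kernel as the whole family. Let $\bar\lambda\in\Lambda$ be their average with weights proportional to the $\Delta_\lambda$. If $y^T\nabla^2L(x^*,\bar\lambda)y=0$, then $\psi(y)=0$. So this form is positive on $D\setminus\{0\}$. Its matrix has numerators and a common denominator bounded by $\rho^3$, and Lemma 2 applies again with $d=0$. □

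## 4. A PROGRAM WHICH ATTAINS THE BOUND

We now show that the exponent $d+2$ cannot be lowered. This remains so when $P(0)$ satisfies the classical second-order sufficient condition with modulus one.

**Theorem 2**

*For every $d\ge0$ there are $c>0$ and $n_0$ with the following property. For all $n\ge n_0$ and $h\ge1$, there is a program with $n$ variables and height $h$, given by polynomials of degree at most two, such that:*

*(a) The point $x^*=0$ is the unique optimal solution of $P(0)$, the Mangasarian-Fromovitz condition holds there, $f_0(x^*)=v=0$, and $\dim\Lambda=d$.*

*(b) Condition $H_3$ holds with one fixed multiplier of $\Lambda$. Moreover $E=D$, and some $\lambda\in\Omega_1(x^*)$ satisfies $z^T\nabla^2L(x^*,\lambda)z=|z|^2$ for all $z\in D$.*

*(c) There is a number $\varepsilon$, with $0<\varepsilon\le(nh)^{-cn^{d+2}}$, such that for $0<t\le1$ every optimal solution $x(tu)$ of $P(tu)$ and the optimal value $p(tu)$ satisfy*

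$$|x(tu)|\ge c\min\{t/\varepsilon,\sqrt t\},\qquad p(tu)\le-c\,t\min\{t/\varepsilon,\sqrt t\}.$$

*These solutions exist and tend to $x^*$ as $t\downarrow0$.*

The proof rests on a pencil of quadratic forms in $d$ parameters which is positive definite at one point, but only by a very small margin.

Let $N\ge2$ be an integer and let $0<r_0\le1/2$. Define

$$\sigma_j=\frac{r_j}{1+r_j},\qquad r_{j+1}=(1+2r_j)\sigma_j^N,\qquad\bar\theta_j=r_j+r_j^2 .$$

Since $1+2r\le(1+r)^N$ for $r\ge0$, we have

$$0<r_j\le r_0^{N^j},\qquad\sum_{j\ge1}\bar\theta_j<1.\tag{7}$$

We write $\theta=(\theta_1,\dots,\theta_d)$ and $\bar\theta=(\bar\theta_1,\dots,\bar\theta_d)$.

A *pencil of level $j$* is a quadratic form, given for every $N$ and $r_0$, of the type

$$M(\theta;y)=\sum_{s=0}^Cr_0^s\,y^TA_sy+\sum_{1\le i<j}\theta_i\,y^TB_iy .$$

We require that $y$ have at most $CN$ coordinates, and that the symmetric matrices $A_s,B_i$ have entries in $2^{-C}\mathbb Z$ and operator norm at most $C$. The integer $C$ must be independent of $N$ and $r_0$.

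Split $y=(a,w)$, where $a$ is a scalar and $w$ may be absent. We say that the pencil *represents* a number $\gamma$ if $M(\bar\theta;0,\cdot)$ is positive definite and

$$\min_wM(\bar\theta;a,w)=\gamma a^2,$$

the minimum being attained at $w=a\bar w$ with $|\bar w|\le C$.

**Lemma 3**

*For $0\le j\le d+1$ and every integer polynomial $P$, the number $P(r_j)$ is represented by a pencil of level $j$. The constant $C$ depends only on $j$ and $P$.*

Proof.

For $j=0$, take $M=P(r_0)a^2$. Assume the statement for some $j\le d$.

A sum of a bounded number of represented numbers is represented: add the pencils, with a common $a$ and separate variables $w$. Integer constants are also represented. It is therefore enough to represent $\pm r_{j+1}^k$ at level $j+1$, for fixed $k\ge1$.

Write $r=r_j$, $\sigma=\sigma_j$, $\beta=1+2r$ and $m=kN$. For $x=(x_0,\dots,x_m)$, define the symmetric matrix $S$ by

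$$x^TSx=\sum_{i=0}^mx_i^2+\bar\theta_j\sum_{i=0}^{m-1}(x_{i+1}-x_i)^2+r(x_0^2+x_m^2).$$

Clearly $x^TSx\ge|x|^2$. Up to a factor, $S$ is the inverse of the Kac-Murdock-Szegő matrix [11]. We verify the part of this fact that we need.

The end diagonal entries of $S$ are $(1+r)^2$, the other diagonal entries are $1+2\bar\theta_j$, and the entries next to the diagonal are $-\bar\theta_j$. Since $\bar\theta_j\sigma=r^2$ and $\bar\theta_j/\sigma=(1+r)^2$, we get

$$S\,(1,\sigma,\dots,\sigma^m)^T=(\beta,0,\dots,0)^T .$$

By symmetry,

$$(S^{-1})_{00}=(S^{-1})_{mm}=1/\beta,\qquad(S^{-1})_{0m}=\sigma^m/\beta .$$

Now consider

$$T(a,x)=x^TSx-2a(\beta x_0\mp\beta^kx_m)+(\beta+\beta^{2k-1})a^2 .$$

When we minimize over $x$, the contributions of the diagonal entries of $S^{-1}$ cancel the last term exactly. What remains is

$$\min_xT(a,x)=\pm2\beta^k\sigma^ma^2=\pm2r_{j+1}^ka^2.\tag{8}$$

The minimizer satisfies $|x|\le(\beta+\beta^k)|a|$.

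Let $\ell_1,\dots,\ell_5$ be the linear forms $a,\ x_0,\ x_m,\ a-x_0,\ a-x_m$. Using $2ax_i=a^2+x_i^2-(a-x_i)^2$, we can write

$$T(a,x)=\sum x_i^2+\bar\theta_j\sum(x_{i+1}-x_i)^2+\sum_{s=1}^5P_s(r_j)\ell_s^2,$$

where the integer polynomials $P_s$ depend only on $k$ and the sign. By induction, $P_s(r_j)$ is represented by a pencil $M_s$ of level $j$. Put $w=(x,w_1,\dots,w_5)$ and

$$M(\theta;a,w)=\frac12\Big[\sum x_i^2+\theta_j\sum(x_{i+1}-x_i)^2+\sum_{s=1}^5M_s(\theta;\ell_s,w_s)\Big].$$

For $j=0$, the symbol $\theta_0$ stands for $r_0+r_0^2$.

This is a pencil of level $j+1$. Indeed, the first two sums have operator norms at most $1$ and $4$, and each $M_s$ is composed with an integer linear map of norm at most $\sqrt2$.

At $\theta=\bar\theta$, minimizing over $w_1,\dots,w_5$ gives $T/2$. For $a=0$, it follows that $M$ is positive when $x\ne0$. When $a=0$ and $x=0$, all the $\ell_s$ vanish, and $M$ is positive unless all the $w_s$ vanish. So $M(\bar\theta;0,\cdot)$ is positive definite.

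By (8), the minimum over $w$ is $\pm r_{j+1}^ka^2$. The minimizer has $|x|\le C|a|$ and $w_s=\ell_s\bar w_s$, so its norm is at most $C|a|$. □

**Lemma 4**

*There are quadratic forms $Q_0,\dots,Q_d$ in at most $CN$ variables with the following properties.*

*(i) $Q_i=\sum_{s=0}^Cr_0^sQ_{i,s}$, where the Hessians of the forms $Q_{i,s}$ have integer entries bounded by $C$.*

*(ii) Some combination $\sum\bar\mu_iQ_i$, with $\bar\mu_i>0$ and $\sum\bar\mu_i=1$, is positive definite.*

*(iii) There is a unit vector $\hat y$ with $\hat y_1\ge c$ and*

$$Q_0(\hat y)=\dots=Q_d(\hat y)=\varepsilon,\qquad0<\varepsilon\le Cr_0^{N^{d+1}}.$$

Proof.

We construct a pencil $M$ which is positive definite at $\bar\theta$, and a vector $y$ such that

$$M(\theta;y)=r_{d+1}\ \text{ for all }\theta,\qquad1\le|y|\le C,\qquad\max_iy_i\ge c.\tag{9}$$

Let $M_*$, of level $d+1$, represent $r_{d+1}$. If $d=0$, take $M=M_*$ and $y=(1,\bar w)$.

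Suppose that $d\ge1$. For $1\le j\le d$, let $M_j^\pm$ be a pencil of level $j$ which represents $\mp\bar\theta_j$. With a positive integer $\kappa$ to be chosen, form the $2d$ blocks

$$N_j^\pm(\theta;a,w,w')=\kappa\big[\pm\theta_ja^2+M_j^\pm(\theta;a,w)\big]+M_*(\theta;a,w').$$

At $\bar\theta$, each block is positive definite in $(w,w')$, and its minimum over $(w,w')$ is $r_{d+1}a^2$. Hence each block is positive definite at $\bar\theta$.

Let $y_j^\pm=(1,\bar w,\bar w')$ be the corresponding minimizer. Since the block is affine in $\theta$,

$$N_j^\pm(\theta;y_j^\pm)=r_{d+1}+(v_j^\pm)^T(\theta-\bar\theta),\qquad v_j^\pm=\kappa(\pm e_j+g_j^\pm)+g.\tag{10}$$

Here $e_j$ is the $j$-th unit vector, and $g_j^\pm$ and $g$ are the gradients in $\theta$ of the terms $M_j^\pm$ and $M_*$. Because $M_j^\pm$ has level $j$, the coordinates of $g_j^\pm$ with index at least $j$ vanish. The $\ell^1$ norms of $g_j^\pm$ and $g$ are bounded by an integer $\Gamma\ge1$ depending only on $d$. We choose $\kappa=(2\Gamma)^d$.

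We claim that $0$ is a convex combination of the vectors $v_j^\pm$. Otherwise there is a vector $z$ with $\max|z_j|=1$ and $(v_j^\pm)^Tz>0$ for all $j$ and both signs. Choosing the sign opposite to that of $z_j$ gives

$$|z_j|<\Gamma\max_{i<j}|z_i|+\Gamma/\kappa,$$

where the maximum is $0$ for $j=1$. By induction, $|z_j|<(2\Gamma)^j/\kappa\le1$ for every $j$. This contradiction proves the claim.

Let $\omega_j^\pm$ be the weights of such a combination. Let $M$ be the sum of the $2d$ blocks, taken in separate variables, and let $y$ have the components $\sqrt{\omega_j^\pm}\,y_j^\pm$. By (10), $M(\theta;y)=r_{d+1}$ for all $\theta$. Also $1\le|y|\le C$, and one coordinate of $y$ is at least $(2d)^{-1/2}$. This proves (9).

In both cases, put $Q_0=2^CM(0;\cdot)$ and $Q_j=2^CM(e_j;\cdot)$, with $C$ large enough to clear the denominators. This gives (i). The weights $\bar\mu=(1-\sum_{j=1}^d\bar\theta_j,\bar\theta)$ are positive by (7), and $\sum\bar\mu_iQ_i=2^CM(\bar\theta;\cdot)$. This gives (ii). For (iii), take $\hat y=y/|y|$, renumber the coordinates, and use (7). □

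Proof of Theorem 2.

We first arrange to compute the forms $Q_i$ by equations of height $h$.

Alon-Vũ [2] proved that the largest possible absolute value of an entry of the inverse of an invertible $N\times N$ matrix with entries $0,1$ is $N^{(1/2+o(1))N}$. After permutations and a change of sign, we thus have, for large $N$, an invertible matrix $W$ with entries $0,\pm1$ and

$$\chi=(W^{-1})_{11}\ge N^{N/3}.$$

Take $r_0=1/(\chi h^N)\le(Nh)^{-N/3}$. For a given scalar $a$, the square linear system

$$Ww=b_0e_1,\qquad w_1=a,\qquad hb_l=b_{l-1}\quad(1\le l\le N)$$

has a unique solution $(w,b_0,\dots,b_N)$, and $b_N=r_0a$. A multiplication by $r_0$ therefore costs $2N+1$ variables and equations.

Each $Q_{i,s}$ in Lemma 4 is a sum of at most $C$ forms whose Hessians have entries $0,\pm1$. Introduce one variable for each of these forms. Then evaluate $\sum_sr_0^sQ_{i,s}$ by Horner's rule, which takes at most $C$ additions and multiplications by $r_0$. We obtain a block triangular system

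$$B\zeta=q(y)$$

in at most $CN$ unknowns $\zeta$. The matrix $B$ is invertible and has integer entries bounded by $h$. The components of $q$ are quadratic forms, possibly zero, whose Hessians have entries $0,\pm1$. The solution satisfies $\zeta_i=Q_i(y)$ for $0\le i\le d$.

Consider the following program in $x=(y,\zeta,\tau,\xi)$:

$$\begin{array}{ll}\min&\xi\\ \text{s.t.}&\zeta_i-\tau y_1-\xi\le0,\qquad0\le i\le d,\\ &\tfrac12|y|^2-\xi\le t,\\ &B\zeta-q(y)=0,\\ &\tau=t .\end{array}$$

It has height $h$ and at most $C_1N$ variables, with $C_1$ depending only on $d$. Take $N=\lfloor n/C_1\rfloor$, and add variables with equations $\zeta_l=0$ until there are exactly $n$. For $n\ge n_0$, Lemma 4 gives

$$\varepsilon\le C(Nh)^{-N^{d+2}/3}\le(nh)^{-cn^{d+2}} .$$

For $t=0$, feasibility implies that $\xi\ge|y|^2/2$, $\tau=0$ and $\zeta=B^{-1}q(y)$. So $x^*=0$ is the unique optimum. The gradients of the equalities are independent at $0$. Increasing $\xi$ preserves the equalities and strictly decreases every inequality constraint. Thus the Mangasarian-Fromovitz condition holds.

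Let $\mu_0,\dots,\mu_{d+1}\ge0$ be the multipliers of the inequalities. Stationarity requires $\sum\mu_i=1$. It also determines the multipliers of the equalities, and that of $\tau=t$ is zero. With these values the Lagrangian is

$$L=\sum_{i=0}^d\mu_i\big(Q_i(y)-\tau y_1\big)+\tfrac12\mu_{d+1}|y|^2,$$

and $-\lambda^Tu=-\mu_{d+1}$. Hence $v=0$, and $\Lambda$ is the simplex of dimension $d$ given by $\mu_{d+1}=0$. This proves (a).

We have $E=D=\{x\mid\zeta=0,\ \tau=0,\ \xi=0\}$. The multiplier $\mu=(\bar\mu,0)$ gives $H_3$, by Lemma 4(ii). The multiplier with $\mu_{d+1}=1$ gives the Hessian form $|y|^2$. This proves (b).

Now let $0<t\le1$, and put $s=\frac12\hat y_1\min\{t/\varepsilon,\sqrt t\}$. For $y=s\hat y$ we have

$$Q_i(y)-ty_1=\varepsilon s^2-ts\hat y_1\le-\tfrac12ts\hat y_1,\qquad\tfrac12|y|^2-t\le-\tfrac78t\le-\tfrac12ts\hat y_1 .$$

So $\xi=-\frac12ts\hat y_1$ is feasible, and

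$$p(tu)\le-\tfrac14\hat y_1^2\,t\min\{t/\varepsilon,\sqrt t\}.\tag{11}$$

The feasible points with $\xi\le0$ satisfy $|y|^2\le2t$ and $\xi\ge-t$. Hence optimal solutions exist and tend to $0$ with $t$.

Finally, average the first $d+1$ constraints with the weights $\bar\mu_i$. Every feasible point satisfies

$$\xi\ge\sum\bar\mu_iQ_i(y)-ty_1\ge-ty_1 .$$

Together with (11), this shows that every optimal solution has

$$y_1\ge\tfrac14\hat y_1^2\min\{t/\varepsilon,\sqrt t\}.$$

Since $\hat y_1\ge c$, part (c) follows. □

In Example 1 of [8], the solutions move like $\sqrt t$ in the directions where $H_3$ fails. In the program above $H_3$ holds, and yet the solutions are at distance at least $c\sqrt t$ from $x^*$ on the whole interval $\varepsilon^2\le t\le1$.

## 5. EXACT ORDER FOR THE SOLUTIONS AND FOR THE OPTIMAL VALUE FUNCTION

The number $v$ is the directional derivative given by Theorem 2 in [8]. By (2), the error of the corresponding linear approximation is governed by $p''$. Theorems 1 and 2 determine the worst case for this number as well as for $K$.

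**Theorem 3**

*Let $K(n,d,h)$ and $V(n,d,h)$ be the suprema of $K$ and of $|p''|$ over all programs with $n$ variables and height $h$ which satisfy $H_1,H_2,H_3$ and $\dim\Lambda=d$. For every $d\ge0$ there are $c,C>0$ and $n_0$ such that, for all $n\ge n_0$ and $h\ge1$, both $\log K(n,d,h)$ and $\log V(n,d,h)$ lie between*

$$c\,n^{d+2}\log(nh)\qquad\text{and}\qquad C\,n^{d+2}\log(nh).$$

*The same is true with $H_3'$ in place of $H_3$.*

Proof.

Theorem 1 gives the upper bound for $K$. Let $z$ be a cluster point of $(x(tu)-x^*)/t$. By Theorem A and the bound on the Hessians in the proof of Theorem 1,

$$|p''|=|\psi(z)|\le n\rho^2K^2 .$$

This gives the upper bound for $|p''|$.

For the program of Theorem 2, the optimal solutions coincide for small $t$ with the local optimal solutions near $x^*$. Taking $t\le\varepsilon^2$ in part (c), we obtain $K\ge c/\varepsilon$ and $p''\le-2c/\varepsilon$. These give the two lower bounds, after adjusting $c$ and $n_0$. □

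The constants in Theorem 3 depend on $d$. We have not determined the exact order when $d$ grows with $n$.
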